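# Linear Admissibility and Sharp Risk Improvements for Varying Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

Cline's admissibility theorem for kernel density estimates does not cover kernels whose shape varies with location. This paper studies how much the mean integrated squared error can be lowered, at a given sample size $n$ and for all square integrable densities at once, by passing to an arbitrary kernel $T(x,t)$. For the inverse Gamma kernel with smoothing parameter $\alpha$ studied by Koul and Song, we construct a kernel that lowers the error by $(C+o(1))E(1/X)/(n\sqrt\alpha)$ as $n,\alpha\to\infty$, where $C=0.8005\ldots$ is explicit. We prove that no kernel achieves a larger constant. A continuous kernel that cannot be improved must satisfy Kolmogorov's cycle condition for reversibility. A continuous, completely positive, location or scale equivariant density kernel cannot be improved if and only if the random walk generated by its square is recurrent. In particular, for every sample size and bandwidth, the normal kernel estimate on $\mathbb R^d$ is admissible among linear estimates if and only if $d\le2$.

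Keywords: Varying Kernel; Inverse Gamma Distribution; Admissibility; Hardy Inequality; Stein Phenomenon.

AMS Subject Classification: 62G07; 62C15

## 1. Introduction

In this paper we ask how far a varying kernel density estimate can be improved by changing its kernel, when the mean integrated squared error (MISE) is not allowed to increase at any density.

Asymmetric kernels were introduced to estimate densities with restricted support. Chen (1999, 2000) proposed Beta and Gamma kernels, and Mnatsakanov and Sarkisian (2012) (M-S) proposed two inverse Gamma kernels. Koul and Song (2013) developed large sample theory for the M-S density estimate and its regression counterpart, and suggested product kernels for multivariate data. Geenens (2017) studied a wide family of related estimates through the Mellin transform. Minimax and non-minimax results for the Beta and Gamma kernels are given in Bertin and Klutchnikoff (2011) and Ouimet (2026). These works mainly concern rates and limit distributions.

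The basic finite sample result is due to Cline (1988). He compared convolution kernels $k(x-t)$ with one another, over all densities and all sample sizes, and characterized admissibility by a Fourier transform with values in $[0,1]$. Koul and Song (2013, Section 2) point out that his inadmissibility result for asymmetric kernels does not apply to the M-S kernels, where the observations act as scale parameters. This leaves three questions. Can the M-S kernels be improved, and by how much? What takes the place of symmetry for a varying kernel? Do the usual symmetric kernels remain admissible when varying kernels may compete?

We address these questions at a fixed sample size, within the class of all linear estimates $n^{-1}\sum_iT(x,X_i)$. First, we improve both M-S kernels explicitly, and prove a bound for all linear estimates that matches the improvement as $\alpha\to\infty$, constant included. Secondly, we show that a continuous admissible kernel must satisfy the three-point cycle condition of a reversible Markov chain. This also rules out Chen's unmodified kernels. Thirdly, for continuous, completely positive, equivariant density kernels, we determine all possible improvements up to a factor depending on $n$, and obtain a necessary and sufficient condition for admissibility. A Stein phenomenon results. The normal kernel is admissible in this class when $d\le2$, whereas for $d\ge3$ every nonzero convolution kernel in $L^1\cap L^2$ is dominated by a varying kernel.

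Several ideas in the proofs come from elsewhere. Bayes linear density estimates go back to Whittle (1958), and our lower bounds follow the limiting Bayes method of Blyth (1951). Replacing a bias operator by its modulus is the device of Cohen (1966) for linear estimates of a normal mean; see LaMotte (1982) for the finite dimensional theory of linear admissibility. The connection between admissibility and recurrence was discovered in parametric problems by Brown (1971) and extended to symmetric Markov chains by Eaton (1992). Kubokawa, Marchand and Strawderman (2015) proved a Stein effect under integrated squared error within location families. Here the improvement must hold at every square integrable density, and the variance depends on that density.

## 2. M-S Kernel and Linear Density Estimation

Let $X_1,\ldots,X_n$ be independent copies of $X$, whose density $f$ lies in the class $\mathcal F$ of square integrable densities on an open set $\mathcal X\subset\mathbb R^d$. The norm and inner product of Lebesgue $L^2$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Throughout,
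$$c=1-1/n .$$

A *kernel* is a real measurable function $K(x,t)$ on $\mathcal X^2$ for which $\|K_t\|^2$ is locally integrable, where $K_t=K(\cdot,t)$. It may take negative values and may depend on $n$. Kernels that agree almost everywhere are identified, and $Kf=\int K_tf(t)dt$. The MISE of $n^{-1}\sum_iK(x,X_i)$ is finite exactly when $E_f\|K_X\|^2<\infty$, and then equals
$$R_n(K,f)=\frac1nE_f\|K_X\|^2+c\|Kf\|^2-2\langle Kf,f\rangle+\|f\|^2. \tag{2.1}$$

We call $K$ *linearly admissible* at sample size $n$ if no kernel $T$ satisfies $R_n(T,f)\le R_n(K,f)$ on $\mathcal F$ with strict inequality somewhere. A measurable function $\chi\ge0$ is a *gain* over $K$, attained by $T$, if
$$R_n(T,f)+\frac1nE_f\chi(X)\le R_n(K,f)\quad\text{for all } f\in\mathcal F. \tag{2.2}$$
A kernel with a nonzero gain is not linearly admissible.

We call $K$ *equivariant*, with *profile* $k\in L^1\cap L^2(\mathbb R^d)$, in either of the cases
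$$K(x,t)=k(x-t)\ \text{ on }\mathbb R^d,\qquad K(x,t)=\frac{k(\log x-\log t)}{\sqrt{[x][t]}}\ \text{ on }(0,\infty)^d. \tag{2.3}$$
Here $[x]=x_1\cdots x_d$, and logarithms are taken coordinatewise. These are the location case and the scale case. In the scale case $\|K_t\|^2=\|k\|^2/[t]$, and the unitary map $Uf(u)=[e^u]^{1/2}f(e^u)$ turns $K$ into convolution with $k$. Fourier transforms are $\hat k(\omega)=\int k(u)e^{i\omega\cdot u}du$.

The two M-S kernels on $(0,\infty)$ are
$$K_{\alpha,b}(x,t)=\frac1{t\,\Gamma(\alpha+b)}\Big(\frac{\alpha x}t\Big)^{\alpha+b}e^{-\alpha x/t},\qquad \alpha>0,\ b\in\{0,1\}. \tag{2.4}$$
Koul and Song write $K^*_\alpha$ for $b=0$ and $K_\alpha$ for $b=1$, and their theorems concern the latter. Both are scale equivariant. The profile is proportional to $\exp\{(\alpha+b+\frac12)u-\alpha e^u\}$, and its Fourier transform is
$$\kappa(\omega)=\frac{\Gamma(\alpha+b+\frac12+i\omega)}{\Gamma(\alpha+b)\,\alpha^{1/2+i\omega}}. \tag{2.5}$$
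Their MISE is therefore finite exactly when $E_f(1/X)<\infty$.

We also use the symmetric Beta prime kernel
$$L_a(x,t)=\frac{\Gamma(2a+1)}{\Gamma(a)\Gamma(a+1)}\frac{(xt)^a}{(x+t)^{2a+1}}=\int_0^\infty\frac{(xz)^ae^{-xz}\,(tz)^ae^{-tz}}{\Gamma(a)\Gamma(a+1)}\,dz,\quad a>0. \tag{2.6}$$
Up to a constant, $L_{\alpha+1}$ is the function in the first term of Koul and Song's cross-validation criterion. It is scale equivariant. The Beta integral shows that $\int L_a(x,t)dx=1$ and that the profile has Fourier transform
$$\lambda_a(\omega)=\frac{|\Gamma(a+\frac12+i\omega)|^2}{\Gamma(a)\Gamma(a+1)}. \tag{2.7}$$

Section 3 states the assumptions and results, Section 4 applies them to kernels in common use, and Section 5 contains the proofs.

## 3. Risk Improvement and Admissibility Results

Each general result below uses one of the following assumptions on a kernel $K$.

(A1). $K$ is continuous on $\mathcal X^2$.

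(A2). The transpose $K(t,x)$ is also a kernel, and the integral operator with kernel $|K|$ is bounded on $L^2$, with norm at most $\Lambda$.

(A3). $K$ is equivariant with a continuous profile, $\int K(x,t)dx=1$, and $K$ is *completely positive*. That is, $K(x,t)=\int u_z(x)u_z(t)\mu(dz)$ for all $x,t$, for some $\sigma$-finite measure $\mu$ and jointly measurable $u_z(x)\ge0$.

Every equivariant kernel satisfies (A2) with $\Lambda=\int|k|$. Condition (A3) holds for the normal, Cauchy and triangular kernels, which are convolution squares. By (2.6), it also holds for products of Beta prime kernels.

### 3.1. *Largest Gain over the M-S Kernel*

For the M-S kernels the first term of (2.1) is a multiple of $E_f(1/X)$, so we measure improvement in the same unit. Let $\Delta_n$ be the supremum of all $\gamma\geq0$ such that $\gamma/t$ is a gain over $K_{\alpha,b}$. The competing kernel need not be equivariant. Put
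$$\tau=\frac{2\operatorname{Re}\kappa-c|\kappa|^2}{1+|1-c\kappa|},\qquad \gamma_n=\frac1{2\pi}\int(|\kappa|^2-\tau^2)\,d\omega, \tag{3.1}$$
and, with $0^0=1$,
$$C_b(c)=\frac1{\sqrt{2\pi}}\sum_{j\ge2}c^{j-2}\Big(\frac{b^2}{j^{3/2}}+\frac b{j^{5/2}}+\frac5{12\,j^{7/2}}\Big).$$

**Theorem 3.1:** *Let $b\in\{0,1\}$, and let $T$ have the scale form in (2.3), with $k$ the inverse Fourier transform of $\tau$.*

*(i) For every $n\ge1$ and $\alpha>0$ we have $\gamma_n>0$, and for every $f\in\mathcal F$ with $E_f(1/X)<\infty$,*
$$R_n(T,f)=R_n(K_{\alpha,b},f)-\frac{\gamma_n}nE_f(1/X).$$

*(ii) For every $n\ge1$ and $\alpha>0$,*
$$\gamma_n\le\Delta_n\le\frac1{2\pi}\int\frac{|\kappa-\lambda_{2\alpha}|^2}{1-c\lambda_{2\alpha}}\,d\omega. \tag{3.2}$$

*(iii) As $\alpha\to\infty$, uniformly in $n$, both $\sqrt\alpha\,\gamma_n$ and $\sqrt\alpha\,\Delta_n$ equal $C_b(c)+o(1)$.*

For the kernel of Koul and Song, the constant as $n\to\infty$ is
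$$C_1(1)=\frac{\zeta(3/2)+\zeta(5/2)+\frac5{12}\zeta(7/2)-\frac{29}{12}}{\sqrt{2\pi}}=0.8005\ldots$$
The first term of (2.1) is asymptotic to $\sqrt\alpha\,E_f(1/X)/(2n\sqrt\pi)$. For large $n$ and $\alpha$, the largest fraction of it that can be saved at every density is thus about $2.84/\alpha$ for $b=1$, and $0.075/\alpha$ for $b=0$. When $\alpha$ has the usual order $n^{2/5}$, the saving has order $n^{-6/5}$.

**Remark:** Requiring (2.2) only for smooth densities with compact support does not enlarge the set of gains. Indeed, any $f$ with $R_n(K,f)<\infty$ is a limit of such densities almost everywhere, in $L^2$, and in $L^1((1+\|K_t\|^2)dt)$. The right side of (2.2) then converges, and Fatou's lemma applies to the left side. The least favorable densities depend on $n$ and $\alpha$, so there is no conflict with the faster rates of higher order kernels at a fixed smooth density.

### 3.2. *Cycle Condition*

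**Theorem 3.2:** *Suppose (A1) holds. If $K$ is linearly admissible at some sample size, then*
$$K(x,y)K(y,z)K(z,x)=K(y,x)K(z,y)K(x,z)\quad\text{for all }x,y,z\in\mathcal X. \tag{3.3}$$
*If (3.3) fails, there is a nonzero $\chi$ which is a gain over $K$ at every sample size.*

For $K>0$, (3.3) is Kolmogorov's criterion. It is equivalent to detailed balance, $K(x,t)\pi(t)=K(t,x)\pi(x)$ for some $\pi>0$, as one sees by fixing $z$ and taking $\pi(x)=K(x,z)/K(z,x)$.

### 3.3. *Gains and Hardy Weights*

Let $\mathcal W$ be the set of bounded measurable $\psi\ge0$ with compact support in $\mathcal X$. With $0/0=0$, the quantity
$$J_K(\psi)=\iint\frac{[K(x,t)\psi(t)-K(t,x)\psi(x)]^2}{\psi(x)+\psi(t)}\,dx\,dt \tag{3.4}$$
measures how far $\psi$ is from satisfying detailed balance. We call $\chi\ge0$ a *Hardy weight* of $K$ if $\int\chi\psi\le J_K(\psi)$ for all $\psi\in\mathcal W$.

**Theorem 3.3:** *(i) Suppose (A2) holds. If $\chi$ is a Hardy weight of $K$, then $\chi/(6+18\Lambda^2)$ is a gain over $K$ at every sample size.*

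*(ii) Suppose (A3) holds. If $T$ attains the gain $\chi$ over $K$ at sample size $n$, then $\chi/(2n^4)$ and $\|T_t-K_t\|^2/(8n^4)$ are Hardy weights of $K$.*

Under (A3), gains and Hardy weights therefore coincide up to factors depending only on $n$. We do not claim that the power of $n$ is optimal.

### 3.4. *Recurrence and Dimension*

For an equivariant kernel with profile $k$, define
$$\Psi(\omega)=\int(1-\cos\omega\cdot u)\,k^2(u)\,du .$$

**Theorem 3.4:** *(i) Suppose (A3) holds. For any $n\geq1$, $K$ is linearly admissible if and only if*
$$\int_{|\omega|<1}\frac{d\omega}{\Psi(\omega)}=\infty. \tag{3.5}$$
*If $\int|u|^2k^2(u)du<\infty$, this happens if and only if $d\le2$.*

*(ii) Let $d\ge3$, and let $K$ be any nonzero equivariant kernel. There is a $\delta>0$ such that, at every sample size,*
$$\frac{\delta}{1+|t|^2}\ \ \text{(location case)},\qquad \frac{\delta}{[t](1+|\log t|^2)}\ \ \text{(scale case)}$$
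*is a gain over $K$.*

Condition (3.5) is the criterion of Chung and Fuchs (1951) for recurrence of the random walk with step density $k^2/\|k\|^2$. The square matters. The bivariate Cauchy kernel is linearly admissible, although the bivariate Cauchy random walk is transient.

## 4. Selection of Kernels

### 4.1. *Density Estimation: Asymmetric Kernels*

If $K(x,t)=A(x)B(t)e^{\xi(x)\eta(t)}$ with $A,B>0$, then (3.3) says that all points $(\xi(x),\eta(x))$ lie on one line. For the M-S kernels these points are $(x,-\alpha/x)$. For Chen's unmodified Gamma and Beta kernels with bandwidth $h$, they are $(x/h,\log x)$ and $(x/h,\log\{x/(1-x)\})$. None of these kernels is linearly admissible, whatever the sample size and smoothing parameter.

By contrast, $L_a$ is linearly admissible for all $a$ and $n$. A product of $d$ such kernels is linearly admissible exactly when $d\le2$.

At $n=1$, the kernel of Theorem 3.1 is $\{K_{\alpha,b}(x,t)+K_{\alpha,b}(t,x)\}/2$. By (5.7) below, this nonnegative kernel attains the gain $\gamma_1/t$ at all sample sizes simultaneously. This is the scale analogue of Cline's symmetrization. For $b=1$ and large $n$ and $\alpha$, $\gamma_1$ is about $28\%$ of $\Delta_n$. The other kernels constructed here may depend on $n$ and may take negative values. Taking the positive part of the resulting estimate cannot increase its error.

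### 4.2. *Density Estimation: Normal Kernel*

For $d\ge3$ and bandwidth $h$, Theorem 3.4(ii) and rescaling give a gain $\delta_dh^{2-d}/(h^2+|t|^2)$. The exponent of $|t|$ is best possible. To see this, take $\psi(t)=\min\{1,(2-|t|/r)_+\}^2$. By (5.8) below, $J_K(\psi)=O(r^{d-2})$. For fixed $n$ and $h$, Theorem 3.3(ii) then shows that every gain satisfies $\int_{|t|\le r}\chi=O(r^{d-2})$.

The same bound holds for $\|T_t-K_t\|^2$, which therefore cannot be a positive constant. So no convolution kernel improves on the normal kernel, and the improving kernel has to vary with location.

### 4.3. *M-S Kernel Regression*

The numerator $n^{-1}\sum_iK(x,X_i)Y_i$ of the regression estimate of Koul and Song estimates $mf$, where $m(x)=E(Y|X=x)$. Suppose $mf\in L^2$ and $E[Y^2\|K_X\|^2]<\infty$. Its MISE is (2.1), with first term $n^{-1}E[Y^2\|K_X\|^2]$ and with $mf$ in place of $f$ in the other terms.

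Our constructions give $\|T_t\|^2\le\|K_t\|^2-\chi(t)$ and do not increase the other terms, whatever the sign of $mf$. They therefore lower this MISE by at least $n^{-1}E[Y^2\chi(X)]$. No claim is made about the risk of the ratio $\hat m_n$ itself.

## 5. Proofs of Main Results

We identify a kernel with its integral operator, and a bounded function $\phi$ with multiplication by $\phi$. Thus $K\phi$ has kernel $K(x,t)\phi(t)$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The letter $C$ denotes a constant that may change from line to line. The first lemma produces gains, and the second bounds them.

**Lemma 5.1:** *Let $K$ and $S$ be kernels such that $S(x,t)=-S(t,x)$ and the operator with kernel $|S|$ has norm at most one. Suppose that*
$$\gamma(t):=-2\langle K_t,S_t\rangle-2\|S_t\|^2-2\|S_t\|\,\|SK_t\|\ge0\quad a.e.$$
*Then $T_t=K_t+(I-S)(S_t-cSK_t)$ attains the gain $\gamma$ over $K$.*

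**Proof of Lemma 5.1.** The operator $S$ is skew-adjoint, so $\langle Sv,v\rangle=0$ and $\|(I-S)v\|^2\le2\|v\|^2$ for all $v\in L^2$. Put $H=T-K$, $u=S_t$ and $v=SK_t$. Since $\langle K_t,v\rangle=0$,
$$\langle K_t,H_t\rangle=\langle K_t+v,u-cv\rangle=\langle K_t,u\rangle+\langle u,v\rangle-c\|v\|^2 .$$
Together with $\|H_t\|^2\le2\|u-cv\|^2$, this gives
$$\|T_t\|^2-\|K_t\|^2\le2\langle K_t,u\rangle+2\|u\|^2+(2-4c)\langle u,v\rangle-2c(1-c)\|v\|^2\le-\gamma(t).$$
In particular $T$ is a kernel, and its risk is finite whenever that of $K$ is.

For such an $f$, let $z=f-cKf$, so that $Hf=(I-S)Sz$. The remaining terms of (2.1) change by
$$c\|Hf\|^2-2\langle Hf,z\rangle\le2c\|Sz\|^2-2\|Sz\|^2\le0 .$$
This proves (2.2). □

Now let $L$ satisfy (A3), with profile $\ell$. Then $L$ is symmetric and $0\le\ell\le\ell(0)$. Complete positivity and the Schur test give $0\le L\le I$ as an operator, and hence $\int\ell=\|L\|_{\rm op}\le1$. Define
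$$G=\sum_{j\ge1}c^{j-1}L^j .$$
This is a symmetric equivariant kernel with bounded profile $g=\sum_jc^{j-1}\ell^{*j}$, and
$$\int G(s,t)\,ds=n,\qquad (I-cL)G_t=L_t. \tag{5.1}$$
It is also completely positive. Indeed $L^2(s,t)=\int L_z(s)L_z(t)dz$, and if functions $u_z$ represent $L^j$, then the functions $Lu_z$ represent $L^{j+2}$.

For $\psi\in\mathcal W$ and a kernel $H$, put $G^\psi(s,t)=G(s,t)\min\{\psi(s),\psi(t)\}$ and
$$Q_\psi(H)=\int\psi(t)\|H_t\|^2dt+c\iint G^\psi(s,t)\langle H_s,H_t\rangle\,ds\,dt .$$
The proof below shows that the second term is nonnegative.

**Lemma 5.2:** *Let $L$ satisfy (A3). Let $K=L$ in the location case, and let $K$ be any scale equivariant kernel in the scale case. If $T$ attains the gain $\chi$ over $K$, then for all $\psi\in\mathcal W$,*
$$\int\chi\psi+\Big(\sqrt{Q_\psi(T-L)}-\sqrt{J_G(\psi)}\Big)^2\le\Big(\sqrt{Q_\psi(K-L)}+\sqrt{J_G(\psi)}\Big)^2. \tag{5.2}$$

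**Proof of Lemma 5.2.** Write $w(t)=\|T_t\|^2-\|K_t\|^2$.

*Step 1: a prior.* Let $G(s,t)=\int u_z(s)u_z(t)\mu(dz)$. The functions $u_z1\{\psi>r\}$, with the measure $\mu(dz)\,dr$ on $r>0$, represent $G^\psi$ in the same way. They vanish outside a fixed compact set. Almost all of them are square integrable, because $\int G(t,t)\psi(t)dt<\infty$. Normalizing the nonzero ones to be densities, we obtain a finite measure $\nu$ on $\mathcal F$ with
$$G^\psi(s,t)=\int p(s)p(t)\,\nu(dp).$$
The second term of $Q_\psi(H)$ is then $c\int\|Hp\|^2\nu(dp)\ge0$.

Let $D(t)=n^{-1}\int G^\psi(s,t)ds$. By (5.1), $0\le D\le\psi$. Integrating (2.2) with respect to $\nu$ yields
$$\int D\,(w+\chi)+B(T)-B(K)\le0, \tag{5.3}$$
where
$$B(T)=\iint G^\psi(s,t)\,[c\langle T_s,T_t\rangle-2T(s,t)]\,ds\,dt .$$
These integrals converge absolutely, since $\iint G^\psi\|T_s\|\|T_t\|\le n\int\psi\|T_t\|^2$ and $\iint G^\psi|T|\le\int\psi\|G_t\|\|T_t\|$.

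Set $V_t=(I-cL)[\psi(t)G_t-G^\psi_t]$. Expanding $B$ and using (5.1), we get, for any kernel $H$,
$$B(L+H)-B(L)=c\iint G^\psi\langle H_s,H_t\rangle\,ds\,dt+2\int\langle V_t-\psi(t)L_t,H_t\rangle\,dt. \tag{5.4}$$
Moreover $V_t=0$ where $\psi(t)=0$, and $\|I-cL\|_{\rm op}\le1$ implies
$$\int\frac{\|V_t\|^2}{\psi(t)}\,dt\le\iint G^2(s,t)\frac{(\psi(t)-\psi(s))_+^2}{\psi(t)}\,ds\,dt\le J_G(\psi). \tag{5.5}$$
The last step uses the symmetry of $G$, and $1/\psi(t)\le2/(\psi(s)+\psi(t))$ when $\psi(t)>\psi(s)$.

*Step 2: densities that affect neither risk difference nor bias.* We construct bounded, compactly supported densities $f_j$ such that
$$\|f_j\|\to0,\qquad\|Tf_j\|\to0,\qquad\int wf_j\to0. \tag{5.6}$$

In the scale case, let $f_j$ be uniform on $[j,2j]^d$. Then $\|f_j\|$ and $E_{f_j}\|K_X\|^2$ tend to zero, so $R_n(K,f_j)\to0$ and hence $R_n(T,f_j)\to0$. The squared bias and the variance of the estimate based on $T$ both tend to zero. Thus $\|Tf_j\|\to0$ and $E_{f_j}\|T_X\|^2\to0$, which gives (5.6).

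In the location case, let $A=[0,j]^d$, $\psi=1_A$ and $H=T-L$. Since $g\ge\ell$, and $\ell$ is bounded below near the origin, we have $D\ge\delta$ on $A$ for some $\delta>0$ not depending on $j\ge1$. From (5.3) and (5.4),
$$\int D\|H_t\|^2dt+2\int\langle V_t-(\psi-D)(t)L_t,H_t\rangle\,dt\le0 .$$
By (5.5) and the Cauchy–Schwarz inequality,
$$\delta\Big(\int_A\|H_t\|^2dt\Big)^{1/2}\le2J_G(1_A)^{1/2}+2\|\ell\|\Big(\int_A(1-D)\Big)^{1/2}.$$
Let $\rho_j(u)=|A\setminus(A+u)|/|A|$, which is at most one and tends to zero for each $u$. Then
$$J_G(1_A)=2|A|\int g^2\rho_j=o(|A|),\qquad\int_A(1-D)=\frac{|A|}n\int g\rho_j=o(|A|).$$
So the uniform density $f_j$ on $A$ has $E_{f_j}\|H_X\|^2\to0$. Since $\|Lf_j\|\le\|f_j\|\to0$ and $\|L_t\|$ is constant, (5.6) follows.

*Step 3: $w+\chi\le0$ almost everywhere.* Let $p$ be a bounded, compactly supported density, and let $0<\theta<1$. Apply (2.2) to $\theta p+(1-\theta)f_j$, discard the nonnegative term involving $\int\chi f_j$, and let $j\to\infty$. By (5.6) and the boundedness of the operator $K$,
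$$\frac\theta n\int(w+\chi)p+\theta^2\big[c\|Tp\|^2-c\|Kp\|^2-2\langle(T-K)p,p\rangle\big]\le0 .$$
Divide by $\theta$ and let $\theta\to0$. As $p$ is arbitrary, the claim follows.

*Step 4: conclusion.* By Step 3 and $D\le\psi$, we may replace $D$ by $\psi$ in (5.3). With $\Phi(T)=\int\psi\|T_t\|^2dt+B(T)$, this reads
$$\int\chi\psi\le\Phi(K)-\Phi(T).$$
By (5.4) and (5.5),
$$|\Phi(L+H)-\Phi(L)-Q_\psi(H)|=2\Big|\int\langle V_t,H_t\rangle dt\Big|\le2\sqrt{Q_\psi(H)J_G(\psi)} .$$
Using this for $H=K-L$ and $H=T-L$, and completing squares, gives (5.2). □

**Proof of Theorem 3.1.** Write $K=K_{\alpha,b}$, $L=L_{2\alpha}$ and $\lambda=\lambda_{2\alpha}$.

(i) By (2.1) and Plancherel's theorem,
$$R_n(K,f)=\frac{E_f(1/X)}{2\pi n}\int|\kappa|^2d\omega+\frac1{2\pi}\int(c|\kappa|^2-2\operatorname{Re}\kappa+1)\,|\widehat{Uf}|^2d\omega. \tag{5.7}$$
The function $\tau$ is real, even, bounded and square integrable. Hence $T$ is a kernel, and (5.7) holds for $T$ with $\tau$ in place of $\kappa$.

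Suppose $c>0$, and let $z=1-c\kappa$. By (3.1), $1-c\tau=|z|$. Therefore
$$c\tau^2-2\tau=c|\kappa|^2-2\operatorname{Re}\kappa,\qquad |\kappa|^2-\tau^2=\frac{2(|z|-\operatorname{Re}z)}{c^2}\ge\frac{(\operatorname{Im}\kappa)^2}{|1-c\kappa|}.$$
If $c=0$, then $\tau=\operatorname{Re}\kappa$, and the first identity and the final lower bound hold directly. The first identity gives the risk formula. The lower bound gives $\gamma_n>0$, because the profile of $K$ is not even.

(ii) The first inequality follows from (i). Suppose $\gamma/t$ is a gain, and apply Lemma 5.2 with $\psi=1_{[1,e^N]}$. Then $\int\chi\psi=\gamma N$. In logarithmic coordinates, the calculation in Step 2 shows that $J_G(\psi)=o(N)$ as $N\to\infty$.

Let $r(y)=\int(k-\ell)(u)(k-\ell)(u+y)du$. Since $\hat g=\lambda/(1-c\lambda)$,
$$\frac{Q_\psi(K-L)}N=r(0)+c\int\Big(1-\frac{|y|}N\Big)_+g(y)r(y)\,dy\ \longrightarrow\ \frac1{2\pi}\int\frac{|\kappa-\lambda|^2}{1-c\lambda}\,d\omega .$$
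Dividing (5.2) by $N$ proves (3.2).

(iii) The function $C_b$ is continuous on $[0,1]$. By passing to subsequences, it is enough to treat $\alpha\to\infty$ with $c\to c_0\in[0,1]$. Put $\omega=y\sqrt\alpha$.

At $q=\alpha+b+\frac12$, the first three derivatives of $\log\Gamma$ are
$$\log\alpha+\frac b\alpha+O(\alpha^{-2}),\qquad\frac1\alpha+O(\alpha^{-2}),\qquad-\frac1{\alpha^2}+O(\alpha^{-3}).$$
The fourth derivative, $6\sum_{j\geq0}(q+i\omega+j)^{-4}$, is $O(\alpha^{-3})$ uniformly in $\omega$. Also $\kappa(0)$ and $\lambda(0)$ are $1+O(1/\alpha)$. Taylor expansion in (2.5), and likewise at $q=2\alpha+\frac12$ in (2.7), gives uniformly in $y\in\mathbb R$
$$\log\kappa=-\frac{y^2}2+\frac i{\sqrt\alpha}\Big(by+\frac{y^3}6\Big)+O\Big(\frac{1+y^4}\alpha\Big),\qquad\log\lambda=-\frac{y^2}2+O\Big(\frac{1+y^4}\alpha\Big).$$
For each $y\ne0$, it follows that both $\alpha(\operatorname{Im}\kappa)^2/|1-c\kappa|$ and $\alpha|\kappa-\lambda|^2/(1-c\lambda)$ converge to
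$$M(y)=\frac{(by+y^3/6)^2e^{-y^2}}{1-c_0e^{-y^2/2}} .$$
Expanding the denominator in a geometric series and integrating termwise gives $(2\pi)^{-1}\int M=C_b(c_0)$. By the lower bound in (i) and Fatou's lemma, $\liminf\sqrt\alpha\,\gamma_n\ge C_b(c_0)$.

It remains to dominate the integrand in (3.2). For $\alpha\ge6$ and $\alpha\le q\le3\alpha$, keeping the factors with $j\le q$ gives
$$\Big|\frac{\Gamma(q+i\omega)}{\Gamma(q)}\Big|^2=\prod_{j\ge0}\Big(1+\frac{\omega^2}{(q+j)^2}\Big)^{-1}\le\Big(1+\frac{y^2}{36\alpha}\Big)^{-\alpha}\le\frac C{(1+y^2)^6}.$$
Combining this with the expansions and with $|e^z-e^{z'}|\le\max(|e^z|,|e^{z'}|)|z-z'|$, we obtain
$$\alpha|\kappa-\lambda|^2\le C\,\frac{y^2+1/\alpha}{(1+y^2)^2}.$$
With $a=2\alpha$, the product formula for the Gamma function also gives
$$\frac1\lambda=\prod_{j\ge0}\Big(1+\frac{\omega^2+1/4}{(a+j)(a+j+1)}\Big)\ge1+\frac{\omega^2+1/4}a .$$
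Hence $(1-c\lambda)^{-1}\le(1-\lambda)^{-1}\le1+8/(y^2+1/\alpha)$, and so
$$\frac{\alpha|\kappa-\lambda|^2}{1-c\lambda}\le\frac C{1+y^2}.$$
Dominated convergence in (3.2) yields $\limsup\sqrt\alpha\,\Delta_n\le C_b(c_0)$. □

**Proof of Theorem 3.2.** Suppose (3.3) fails at $x_1,x_2,x_3$. These points are necessarily distinct. Write $K_{ij}=K(x_i,x_j)$, and consider the linear map
$$s\mapsto\Big(\sum_iK_{ij}s_{ij}\Big)_{j=1,2,3}$$
on antisymmetric $3\times3$ matrices. In the coordinates $(s_{12},s_{23},s_{31})$ its determinant is $K_{12}K_{23}K_{31}-K_{21}K_{32}K_{13}\ne0$. So we can choose $s$ for which all three sums equal $-2$.

By continuity, there are disjoint balls $O_i$ around $x_i$, of equal volume $v$ and with closures in $\mathcal X$, such that
$$\sum_i\frac{s_{ij}}v\int_{O_i}K(x,t)\,dx\le-1,\qquad t\in O_j .$$
Let $S=\epsilon s_{ij}/v$ on $O_i\times O_j$, and $S=0$ elsewhere. The function $\gamma$ of Lemma 5.1 vanishes outside the balls, and is at least $2\epsilon-C\epsilon^2$ on them. For small $\epsilon>0$ the lemma applies, and $\gamma$ is a nonzero gain that does not depend on $n$. □

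**Proof of Theorem 3.3.** (i) Let $\epsilon=1/(3+9\Lambda^2)$ and $\bar K(x,t)=|K(x,t)|+|K(t,x)|$. Let $\Theta$ be the set of antisymmetric functions in the unit ball of $L^\infty(\mathcal X^2)$. It is convex and weak* compact. For $\theta\in\Theta$, the kernel $S(x,t)=\epsilon\theta(x,t)\bar K(x,t)$ satisfies the norm condition of Lemma 5.1, since $2\epsilon\Lambda\le1$. Define
$$F(\theta,\psi)=\int\psi(t)\Big[-2\langle K_t,S_t\rangle-3\|S_t\|^2-\|SK_t\|^2-\frac\epsilon2\chi(t)\Big]dt .$$
This is finite, concave in $\theta$ and linear in $\psi\in\mathcal W$.

It is also upper semicontinuous in $\theta$. To see this, let $\phi=\sqrt\psi$. Since $\bar K\phi$ is Hilbert–Schmidt, $\theta\mapsto S\phi$ is weakly continuous into the Hilbert–Schmidt operators. Since $\bar K$ is a bounded operator, $\theta\mapsto S$ is bounded and continuous in the weak operator topology. As $K\phi$ is Hilbert–Schmidt, $\theta\mapsto SK\phi$ is weakly continuous as well. Finally, squared norms are weakly lower semicontinuous.

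We use the minimax theorem of Fan (1953): if $\Theta$ is compact and convex, $\mathcal W$ is convex, and $F$ is concave and upper semicontinuous in $\theta$ and convex in $\psi$, then $\max_\Theta\inf_{\mathcal W}F=\inf_{\mathcal W}\max_\Theta F$. We show that the right side is nonnegative.

Fix $\psi\in\mathcal W$, write $J=J_K(\psi)$, and put
$$Z(x,t)=\frac{K(x,t)\psi(t)-K(t,x)\psi(x)}{\psi(x)+\psi(t)},\qquad N(x,t)=\frac{[K(x,t)+K(t,x)]\phi(x)\phi(t)}{\psi(x)+\psi(t)} .$$
Then $Z$ is antisymmetric, $|Z|\le\bar K$ and $|N|\le\bar K/2$. Interchanging $x$ and $t$ shows that
$$2\int\psi(t)\langle K_t,Z_t\rangle dt=J,\qquad\|Z\phi\|_{\rm HS}^2=J/2<\infty .$$
Direct substitution gives $K\phi=Z\phi+\phi N$. Therefore
$$\|ZK\phi\|_{\rm HS}\le\|Z\|_{\rm op}\|Z\phi\|_{\rm HS}+\|Z\phi\|_{\rm HS}\|N\|_{\rm op}\le3\Lambda\sqrt{J/2}.$$
Choose $\theta$ so that $S=-\epsilon Z$. Since $\chi$ is a Hardy weight,
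$$F(\theta,\psi)\ge\epsilon J-\frac{\epsilon^2}2(3+9\Lambda^2)J-\frac\epsilon2J=0 .$$

By the minimax theorem, a single $\theta$ has $F(\theta,\psi)\ge0$ for every $\psi\in\mathcal W$. For this $\theta$, the bracket in the definition of $F$ is nonnegative almost everywhere. Because $2\|S_t\|\|SK_t\|\le\|S_t\|^2+\|SK_t\|^2$, the function $\gamma$ of Lemma 5.1 is at least $\epsilon\chi/2$. This proves (i).

(ii) Apply Lemma 5.2 with $L=K$. The right side of (5.2) is then $J_G(\psi)$, so
$$\int\chi\psi\le J_G(\psi),\qquad\int\psi(t)\|T_t-K_t\|^2dt\le Q_\psi(T-K)\le4J_G(\psi).$$
For any symmetric kernel $P$ and $\phi=\sqrt\psi$, let
$$\mathcal E_P(\phi)=\iint P^2(s,t)[\phi(s)-\phi(t)]^2ds\,dt=\|P\phi-\phi P\|_{\rm HS}^2 .$$
Since $(u+v)^2/(u^2+v^2)\in[1,2]$ for $u,v\ge0$ not both zero,
$$\mathcal E_P(\phi)\le J_P(\psi)\le2\mathcal E_P(\phi). \tag{5.8}$$
Now $G=K(I-cK)^{-1}$ gives
$$G\phi-\phi G=(I-cK)^{-1}(K\phi-\phi K)(I-cK)^{-1},$$
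and $\|(I-cK)^{-1}\|_{\rm op}\le n$. Hence $J_G(\psi)\le2n^4J_K(\psi)$, which proves (ii). □

**Proof of Theorem 3.4.** By a change of variables, $\chi$ is a Hardy weight of a scale kernel exactly when $[e^u]\chi(e^u)$ is a Hardy weight of the location kernel with the same profile. By Theorem 3.3, it therefore suffices to study the Hardy weights of $K(x,t)=k(x-t)$.

Suppose first that $k$ is not even. Substitute $x=t+y$ in (3.4), and apply the Cauchy–Schwarz inequality to the integral over $t$. This gives
$$J_K(\psi)\ge\frac12\int[k(y)-k(-y)]^2dy\int\psi .$$
A positive constant is then a Hardy weight, which proves (ii) in this case.

From now on let $k$ be even and nonzero, as it is under (A3). By Plancherel's theorem, for $\phi\in L^2$,
$$\mathcal E_K(\phi)=2(2\pi)^{-d}\int\Psi|\hat\phi|^2d\omega .$$
The function $\Psi$ is bounded, continuous and positive away from the origin, and it tends to $\|k\|^2$ at infinity. Restricting its defining integral to a ball on which $k$ is not almost everywhere zero gives a quadratic lower bound near the origin. Thus, for some $\delta>0$,
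$$\Psi(\omega)\ge\delta\min(1,|\omega|^2). \tag{5.9}$$

For $\phi=\sqrt\psi$, write $\phi=\phi_1+\phi_2$ with $\hat\phi_1=\hat\phi\,1\{|\omega|<1\}$. By (5.9),
$$\|\nabla\phi_1\|^2+\|\phi_2\|^2\le C\mathcal E_K(\phi).$$
If $d\ge3$, Hardy's inequality $\int\phi_1^2(u)|u|^{-2}du\le4(d-2)^{-2}\|\nabla\phi_1\|^2$ yields
$$\int\frac{\phi^2(u)}{1+|u|^2}\,du\le C\mathcal E_K(\phi).$$
With (5.8) and Theorem 3.3(i), this completes the proof of (ii).

We turn to (i). If the integral in (3.5) is finite, Fourier inversion and the Cauchy–Schwarz inequality give $\sup\phi_1^2\le C\mathcal E_K(\phi)$. Hence $\int_{|u|<1}\phi^2\le C\mathcal E_K(\phi)$. So there is a nonzero Hardy weight, and $K$ is not linearly admissible.

Suppose instead that (3.5) holds. For $\epsilon>0$ define
$$z_\epsilon=\int_{|\omega|<1}\frac{d\omega}{\Psi(\omega)+\epsilon},\qquad\phi_\epsilon(u)=\frac1{z_\epsilon}\int_{|\omega|<1}\frac{\cos\omega\cdot u}{\Psi(\omega)+\epsilon}\,d\omega .$$
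Each $\phi_\epsilon$ is bounded and square integrable. As $\epsilon\to0$, we have $z_\epsilon\to\infty$ and $\mathcal E_K(\phi_\epsilon)\le2(2\pi)^d/z_\epsilon\to0$. By (5.9), the probability densities $1/\{z_\epsilon(\Psi+\epsilon)\}$ on the unit ball concentrate at the origin. Hence $\phi_\epsilon\to1$ pointwise.

Let $\chi$ be a Hardy weight. By (5.8) and $\mathcal E_K(|\phi|)\le\mathcal E_K(\phi)$, we have $\int\chi\phi^2\le2\mathcal E_K(\phi)$ for all bounded $\phi$ with compact support. Since $\mathcal E_K$ is continuous on $L^2$, truncation extends this to $\phi_\epsilon$. Fatou's lemma then gives $\int\chi=0$, so every Hardy weight vanishes almost everywhere.

If $R_n(T,f)\le R_n(K,f)$ on $\mathcal F$, then $T$ attains the gain zero, and Theorem 3.3(ii) forces $T=K$. Thus $K$ is linearly admissible.

Finally, if $\int|u|^2k^2(u)du<\infty$, then $\Psi(\omega)\le C|\omega|^2$. Together with (5.9), this shows that (3.5) holds exactly when $d\le2$. □
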